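# Reversing and Bumpless Switches of Synergistic Gradient Feedback on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how gently a synergistic hybrid feedback can switch. We consider gradient feedback with a constant hysteresis width on a closed connected manifold with a finite target set, and obtain a dichotomy. (1) If the manifold is not simply connected, or the target has more than one point, then some switch exactly reverses the direction of the feedback. This holds for every synergistic family and every admissible width, and it covers attitude stabilization by rotation matrices and by unit quaternions. (2) In all remaining cases, for any prescribed width, there are three smooth potential functions whose feedback laws agree to infinite order at every switch. (3) The number three is minimal, because two potential functions always produce a reversal.

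## 1 Introduction

No continuous state feedback makes a point of a closed manifold globally asymptotically stable [1]. The obstruction affects the rotation group $\mathrm{SO}(3)$ in attitude control, as well as the spheres that arise in pointing and thrust-direction control.

*Methodology.* Synergistic hybrid feedback overcomes the obstruction with a family of potential functions (PFs). The controller descends one PF and replaces it by a lowest one when the two differ by a prescribed hysteresis width. The quaternion controller of [2] is the prototype. Synergistic potential functions (SPFs) on $\mathrm{SO}(3)$ are constructed in [3,4], and SPFs on spheres with a compact index set in [5]. In [6], a Morse function and a second vector field give a two-mode hybrid stabilizer on any compact connected manifold. In such designs the control may jump at a switch. The established remedy is to move the jump behind an integrator, which adds continuous states to the controller [7,8].

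*Motivation.* The two laws of [2] are negatives of each other, so each switch turns the feedback around. Tong, Ding, Fang and Cheng [9] recently designed quaternion SPFs with only two members, whose laws contain a common term. They argue that this term moderates the switch, and their simulations show reduced chattering under large noise. It is natural to ask how far such moderation can go. Can reversals be removed altogether, if necessary with more PFs? Can a switch leave the feedback unchanged? To our knowledge, neither question has been studied.

*Contribution.* We answer both questions for gradient feedback with constant hysteresis, on every closed connected manifold and for every finite target set.

Firstly, unless the manifold is simply connected and the target is one point, every synergistic family has an exactly reversing switch at every admissible width (Theorem 4.1). The family may be central or noncentral, and may have any compact metric index set. For a rigid body with finitely many PFs, a solution of the unperturbed closed loop reaches such a switch, and the whole torque reverses there (Corollary 5.1).

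Secondly, in the remaining case, three PFs suffice to make every switch at a prescribed width bumpless to infinite order (Theorem 4.4). The control signal is then smooth in time without any added continuous state, provided the controller starts in its flow set. Two PFs never suffice, even to avoid reversal (Proposition 4.2).

The first proof uses the mountain-pass idea [10], in the form of merging components of sublevel sets [11]. The role of opposite gradients at a pass is familiar from [11] and from the Morse theory of min-type functions [12]. Applied to the minimum of the family, these ideas give a point where two PFs are *equal*, and no switch occurs at such a point. The new step is a comparison of two pass levels, which places the opposite gradients on the switching surface. The second proof shares with [6] the idea of leaving the critical points of a Morse function along unstable directions.

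Section 2 states the problems, and Section 3 studies minima of families of functions. Section 4 proves the main results, and Section 5 applies them to attitude control. Section 6 concludes the paper.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$. The target $\mathcal A\subset M$ is finite and nonempty. The index set $\mathbb Q$ is a nonempty compact metric space, for instance a finite set. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

A *family* is a function $U:M\times\mathbb Q\to\mathbb R_{\ge0}$, written $U_q(x)$, such that $U_q(x)$ and $dU_q(x)$ are continuous in $(x,q)$. Its minimum and its *synergy gap* are
$$m(x):=\min_{p\in\mathbb Q}U_p(x),\qquad \mu(x,q):=U_q(x)-m(x).$$
We also write $\operatorname{Crit}U:=\{(x,q):dU_q(x)=0\}$ and $\mathcal B:=U^{-1}(0)$.

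### 2.2 Synergistic Hybrid Feedback

**Definition 2.1** ([3,5,9]). A family $U$ is *synergistic relative to $\mathcal A$ with gap exceeding $\delta>0$* if the projection of $\mathcal B$ to $M$ is $\mathcal A$, and
$$\mu>\delta\quad\text{on }\bigl(\operatorname{Crit}U\cup(\mathcal A\times\mathbb Q)\bigr)\setminus\mathcal B .$$
It is *central* if $\mathcal B=\mathcal A\times\mathbb Q$.

For such a family, $m$ vanishes exactly on $\mathcal A$, and
$$x\notin\mathcal A,\quad \mu(x,q)\le\delta\quad\Longrightarrow\quad dU_q(x)\ne0. \tag{1}$$

A hysteresis width $h$ is *admissible* if $0<h\le\delta$. The hybrid feedback applies $-\operatorname{grad}U_q(x)$ and updates $q$ by
$$\dot q=0\ \text{ if }\mu(x,q)\le h,\qquad q^+\in\operatorname*{argmin}_{p\in\mathbb Q}U_p(x)\ \text{ if }\mu(x,q)\ge h. \tag{2}$$
Solutions are understood as in [13]. The set $\{\mu\le h\}$ is the *flow set*. Since $\mu=0$ after a jump, every jump other than an initial one takes place at $\mu=h$.

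**Definition 2.2.** A *switch of width $h$* is a triple $(x,q,p)$ with $\mu(x,q)=h$ and $\mu(x,p)=0$. It is

1) *reversing* if $dU_p(x)=-\lambda\,dU_q(x)$ for some $\lambda>0$;
2) *bumpless* if $dU_p(x)=dU_q(x)$.

On $\mathcal A\times\mathbb Q$, the gap is either zero or larger than $\delta$. Hence a switch of admissible width has $x\notin\mathcal A$, and both differentials are nonzero by (1).

### 2.3 Problem Formulation

**Problem 2.3.** For which $(M,\mathcal A)$ do there exist SPFs and an admissible width with no reversing switch, and how many PFs are needed?

**Problem 2.4.** For which $(M,\mathcal A)$ can every switch be made bumpless, and how many PFs are needed?

## 3 Lower Envelopes of Potential Functions

### 3.1 Regular Envelopes

Let $g=\min_{i\in I}g_i$, where $I$ is a compact metric space and $g_i(x)$, $dg_i(x)$ are continuous on $M\times I$. An index $i$ is *active* at $x$ if $g_i(x)=g(x)$. We call $g$ a *regular envelope* if

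- every point of $\mathcal A$ is a strict local minimum of $g$, and
- $dg_i(x)\neq0$ whenever $x\notin\mathcal A$ and $i$ is active at $x$.

**Lemma 3.1.** *Let $U$ be synergistic, let $h$ be admissible, and let $q\in\mathbb Q$. Then $m$ is a regular envelope. So is*
$$g^q:=\min\{U_q-h,\ m\}, \tag{3}$$
*with index set $\mathbb Q\sqcup\{*\}$, where $g_p=U_p$ and $g_*=U_q-h$.*

*Proof.* If $p\in\mathbb Q$ is active for either envelope, then $\mu(x,p)=0$. If $*$ is active, then $\mu(x,q)\le h$. So the condition on differentials follows from (1).

Each $a\in\mathcal A$ is an isolated zero of $m\ge0$. If $U_q(a)=0$, then $g^q=U_q-h$ near $a$, and $a$ is an isolated zero of $U_q$. Otherwise $U_q(a)>\delta\ge h$, and $g^q=m$ near $a$. In both cases $a$ is a strict local minimum of $g^q$. ∎

### 3.2 First Contact

Let $\tilde M$ be the universal cover of $M$ with the lifted metric, and let $\tilde{\mathcal A}$ be the preimage of $\mathcal A$. We lift functions without changing their names. Sublevel sets in this subsection are taken in $\tilde M$ unless stated otherwise.

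The set $\tilde{\mathcal A}$ has at least two points exactly when $M$ is not simply connected or $|\mathcal A|\ge2$. In that case, the *pass level* of a regular envelope is
$$c(g):=\inf\bigl\{c:\text{some component of }\{g<c\}\text{ contains two points of }\tilde{\mathcal A}\bigr\}.$$
It is finite because $g$ is bounded and $\tilde M$ is connected. Components of open sets are path connected, and $g$ attains its maximum on a path. Therefore
$$\text{a component of }\{g<c\}\text{ contains two points of }\tilde{\mathcal A}\iff c>c(g). \tag{4}$$

**Lemma 3.2.** *Let $g$ be a regular envelope and suppose $|\tilde{\mathcal A}|\ge2$. The following hold.*

1) *Every component of $\{g<c\}$ contains a point of $\tilde{\mathcal A}$.*
2) *Let $x\notin\tilde{\mathcal A}$, let $c=g(x)$, and let $i$ be active at $x$. A unique component $W_g(x,i)$ of $\{g<c\}$ contains all points near $x$ with $g_i<c$, and $x$ lies in its closure. If $j$ is also active and $W_g(x,i)\ne W_g(x,j)$, then $dg_j(x)$ is a negative multiple of $dg_i(x)$.*
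3) *There are a point $x\notin\tilde{\mathcal A}$ with $g(x)=c(g)$ and active indices $i,j$ such that $W_g(x,i)\ne W_g(x,j)$.*

*Proof.* **Part 1.** Consider a component of $\{g<c\}$ in $M$. Its closure is compact, and $g=c$ on its boundary. It therefore contains a local minimum of $g$. This point belongs to $\mathcal A$, since elsewhere an active function can be decreased. Lifting a path to this point gives item 1).

**Part 2.** Use $g_i$ as a $C^1$ coordinate near $x$. Then $\{g_i<c\}$ is locally a half-ball, which is connected and has $x$ in its closure. This defines $W_g(x,i)$.

Two nonzero covectors that are not negative multiples of each other are both negative on some vector. A short step from $x$ along such a vector would end in both $W_g(x,i)$ and $W_g(x,j)$. This proves item 2).

**Part 3.** Put
$$c=c(g),\qquad K=\{g\le c\},\qquad K_0=\{g<c\}\cup(K\cap\tilde{\mathcal A}).$$
By item 2), $K_0$ is dense in $K$. By item 1) and (4), each component of $\{g<c\}$ contains exactly one point of $\tilde{\mathcal A}$. Label all points of the component by that point, and label each remaining point of $K_0$ by itself.

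Compactness of $M$ and path lifting give
$$\sup\{\operatorname{dist}(y,K):g(y)<c+1/k\}\to0\qquad(k\to\infty).$$
By (4), some path in $\{g<c+1/k\}$ joins two distinct points of $\tilde{\mathcal A}$. For large $k$ both endpoints lie in $K_0$, since $g$ takes finitely many values on $\tilde{\mathcal A}$. Subdivide the path finely, and replace each interior subdivision point by a nearby point of $K_0$. The label changes somewhere along this chain. We obtain points $x_k,y_k\in K_0$ with different labels and $\operatorname{dist}(x_k,y_k)\to0$.

Deck transformations are isometries and commute with the labelling. Since $M$ is compact, we may apply them and pass to a subsequence so that $x_k,y_k\to x\in K$. The label is locally constant on $\{g<c\}$. A point of $\tilde{\mathcal A}$ at level $c$ is a strict local minimum, so it is isolated in $K$. Hence $g(x)=c$ and $x\notin\tilde{\mathcal A}$. In particular, $x_k,y_k\in\{g<c\}$ for large $k$.

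Choose $i_k$ active at $x_k$, and pass to a subsequence with $i_k\to i$. Then $i$ is active at $x$. In a chart, choose $v$ with $dg_i(x)v<0$ and fix a small $t>0$. For large $k$, joint continuity of the differentials shows that $g_{i_k}$ decreases along the segment from $x_k$ to $x_k+tv$. The segment therefore lies in $\{g<c\}$. Its endpoint converges to $x+tv$, which lies in the open set $W_g(x,i)$. Thus $x_k\in W_g(x,i)$ for large $k$.

In the same way, $y_k\in W_g(x,j)$ for some active $j$, along a further subsequence. The labels differ, so the two components differ. ∎

## 4 Main Results

### 4.1 Reversing Switches

**Theorem 4.1.** *Suppose that $M$ is not simply connected or that $|\mathcal A|\ge2$. Let $U$ be synergistic relative to $\mathcal A$ with gap exceeding $\delta$, and let $0<h\le\delta$. Then, for at least two indices $q$, there is a point $y\in M$ with $\mu(y,q)=h$ such that the switch $(y,q,p)$ is reversing for every $p\in\operatorname{argmin}_{p'}U_{p'}(y)$.*

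*Proof.* We work on $\tilde M$. Apply item 3) of Lemma 3.2 to $m$. It gives a point $x$ with $m(x)=c(m)$ and active indices $q,q'$ with $W_m(x,q)\ne W_m(x,q')$. In particular $q\neq q'$. We treat $q$, since the same argument applies to $q'$. Write $g=g^q$ as in (3).

*(S1) The pass levels satisfy $c(g)<c(m)$.*

The set $W_m(x,q)\cup\{x\}\cup W_m(x,q')$ is connected. By item 1) of Lemma 3.2, it contains two points of $\tilde{\mathcal A}$. It lies in $\{g<c(m)\}$, because $g\le m$ and $g(x)=c(m)-h$. Now apply (4).

Next, apply item 3) of Lemma 3.2 to $g$. Let $y\notin\tilde{\mathcal A}$ be the resulting point at level $c(g)$.

*(S2) All indices $p\in\mathbb Q$ that are active for $g$ at $y$ give the same component $W_g(y,p)$.*

Let $p,p'\in\mathbb Q$ be active. Since $g\le m\le U_p$, we have $m(y)=c(g)$, and both indices are also active for $m$. Moreover,
$$W_m(y,p)\subset W_g(y,p),\qquad W_m(y,p')\subset W_g(y,p').$$
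Suppose that $W_g(y,p)\neq W_g(y,p')$. Then $W_m(y,p)$ and $W_m(y,p')$ are disjoint, and each contains a point of $\tilde{\mathcal A}$. Together with $y$, they form a connected subset of $\{m\le c(g)\}$. This gives $c(m)\le c(g)$, contrary to (S1).

*(S3) We have $\mu(y,q)=h$, and every switch from $(y,q)$ is reversing.*

Two active indices at $y$ give different components. By (S2), one of them is $*$ and the other belongs to $\mathbb Q$. Hence
$$U_q(y)-h=c(g)=m(y),$$
so $\mu(y,q)=h$. Every minimizing index $p$ is then active for $g$, and (S2) gives $W_g(y,p)\ne W_g(y,*)$. By item 2) of Lemma 3.2, $dU_p(y)$ is a negative multiple of $dg_*(y)=dU_q(y)$. Projecting $y$ to $M$ completes the proof. ∎

With two PFs, no topological hypothesis is needed.

**Proposition 4.2.** *No family with one member is synergistic. If $U$ is synergistic with $\mathbb Q=\{q,p\}$, then for every admissible width there is a reversing switch from $q$ to $p$, and one from $p$ to $q$.*

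*Proof.* A maximum point of a single PF lies outside $\mathcal A$ and violates (1).

For two PFs, let $y$ maximize $g^q=\min\{U_q-h,U_p\}$ on $M$. By Lemma 3.1, $y\notin\mathcal A$ and the active differentials are nonzero. No tangent vector is an ascent direction for all active functions. Hence both functions are active, and their differentials are negative multiples of each other. So $(y,q,p)$ is a reversing switch. Exchanging $q$ and $p$ gives the other one. ∎

### 4.2 Bumpless Switching With Three Potential Functions

Now let $M$ be simply connected, so that $n\ge2$, and let $\mathcal A=\{a\}$. Choose a coordinate ball $D=\{|z|\le1\}$ centered at $a$, and put $N=M\setminus\operatorname{int}D$. A *neat arc* is a smooth embedding $[-1,1]\to N$ that meets $\partial N$ exactly at its endpoints, and does so transversally. Mode indices are taken in $\mathbb Z_3$.

The construction starts from three Morse functions. Through each critical point of one of them runs an arc. We lower the other two functions along the two halves of this arc, one on each half, so that each provides a way down to the target. The next lemma supplies the arcs. It is the only place where simple connectivity is used, and its proof is in Appendix A.

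**Lemma 4.3.** *There are a finite set $I$, pairwise disjoint neat arcs $\gamma_{r,i}$ ($r\in\mathbb Z_3$, $i\in I$), numbers $c_i\in(0,1]$, and smooth functions $f_r:N\to[0,1]$ with $f_r^{-1}(0)=\partial N$, such that the following hold.*

1) *The critical points of $f_r$ on $N$ are exactly the points $P_{r,i}:=\gamma_{r,i}(0)$. In some chart $(t,w)\in\mathbb R\times\mathbb R^{n-1}$ centered at $P_{r,i}$,*
$$\gamma_{r,i}(t)=(t,0),\qquad f_r=c_i-t^2+\sum_je_jw_j^2,\qquad e_j\in\{-1,1\}.$$
2) *$f_p(\gamma_{r,i}(t))<c_i$ unless $p=r$ and $t=0$.*
3) *$(f_{r+1}\circ\gamma_{r,i})'>0$ on $[-1,0]$, and $(f_{r-1}\circ\gamma_{r,i})'<0$ on $[0,1]$.*

**Theorem 4.4.** *Let $M$ be simply connected, $\mathcal A=\{a\}$, and $h>0$. There are three functions $U_q\in C^\infty(M)$, $q\in\mathbb Z_3$, such that:*

1) *$U$ is centrally synergistic relative to $\{a\}$ with gap exceeding $h$;*
2) *at every switch $(x,q,p)$ of width $h$, the function $U_q-U_p-h$ is flat at $x$, so the switch is bumpless;*
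3) *$a$ is a nondegenerate minimum of each $U_q$.*

*Proof.* By scaling, it suffices to treat $h=2$. We first fix the data of the construction and then establish statements (S1)–(S4).

Choose pairwise disjoint tubular neighborhoods $T_{r,i}\cong[-1,1]\times\{|w|\le\rho\}$ of the arcs. We take their coordinates $(t,w)$ so that the arc is $t\mapsto(t,0)$, the intersection with $\partial N$ is $\{t=\pm1\}$, and they agree near $P_{r,i}$ with the chart of Lemma 4.3.

Let $\varphi(t)=\operatorname{sgn}(t)e^{-1/t^2}$, with $\varphi(0)=0$. Both $\varphi$ and $|\varphi|$ are smooth, $|\varphi(t)|\le t^2$, and $\varphi'(t)>0$ for $t\neq0$. For $0<\alpha\le\frac12$, define on $T_{r,i}$
$$R=c_i+\sum_j\bigl(e_j+\tfrac12\bigr)w_j^2,\qquad L_\pm=R\pm\alpha\varphi(t),\qquad L=\min\{L_+,L_-\}=R-\alpha|\varphi(t)|.$$
Near $P_{r,i}$ we have
$$s:=L-f_r=t^2-\alpha|\varphi(t)|+\tfrac12|w|^2\ \ge\ \tfrac12\bigl(t^2+|w|^2\bigr). \tag{5}$$
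By (5), items 2) and 3) of Lemma 4.3, and compactness, we can choose first $\alpha$ and $\zeta\in(0,\frac12)$, and then $\rho$, so small that on every tube
$$0<L_\pm<2,\qquad f_p<L\quad\text{except for }p=r\text{ at }P_{r,i}, \tag{6}$$
$$\pm\partial_tf_{r\pm1}>0\quad\text{where }\pm t\le2\zeta . \tag{7}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\zeta]$ and to $1$ on $[2\zeta,\infty)$, with $\chi'>0$ in between. Put $\chi_\pm=\chi(\pm t+4|w|^2/\rho^2)$. Define
$$V_{r\pm1}=(1-\chi_\pm)L_\pm+\chi_\pm\,(2+f_{r\pm1})\quad\text{on }T_{r,i},$$
and set $V_p=2+f_p$ on the rest of $N$, including the tubes $T_{p,i}$. These functions are smooth, because $\chi_\pm=1$ for $|w|^2\ge\rho^2/2$. By (6),
$$0<V_p\le2+f_p\ \text{ on }N,\qquad V_p\ge L\ \text{ on each tube}. \tag{8}$$

*(S1) Away from the points $P_{r,i}$, we have $dV_p\neq0$ and $V_q-V_p<2$ for all $p,q$.*

Outside the tubes $T_{r,i}$ with $r\ne p$, we have $dV_p=df_p$. The same holds inside them wherever the cutoff equals $1$. This differential vanishes only at the points $P_{p,i}$.

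Where $\chi_\pm<1$, we have $\pm t<2\zeta$ and
$$\pm\partial_tV_{r\pm1}=(1-\chi_\pm)\,\alpha\varphi'+\chi_\pm\,(\pm\partial_tf_{r\pm1})+\chi'\cdot(2+f_{r\pm1}-L_\pm). \tag{9}$$
All three terms are nonnegative by (6) and (7). Their sum is positive unless $\chi_\pm=0$ and $t=0$. In that case $dV_{r\pm1}=dR$, which vanishes only at $w=0$.

Outside the tubes, $V_q-V_p=f_q-f_p\le1$. In a tube, (8) and (6) give $V_q-V_p\le2+f_q-L<2$ away from its center. This proves (S1).

We now modify the functions near each $P=P_{r,i}$. Choose an open neighborhood $O$ of $P$, in the interior of the tube, on which the chart of Lemma 4.3 is valid and
$$\chi_\pm=0,\qquad s<1,\qquad t\,\partial_ts>0\ \text{ for }t\ne0.$$
On $O$ we have $V_r=2+L-s$ and $V_{r\pm1}=L_\pm$. Choose $s_0\in(0,\frac13)$ such that $\{s\le3s_0\}\cap O$ is compact. Take two smooth functions on $\mathbb R$:

- A function $b$ with $-2\le b'\le0$ and $b(s)=-s$ for $s\ge3s_0$, which is positive for $s<s_0$, negative for $s>s_0$, and flat at $s_0$. It exists because the required mean slope on $[s_0,3s_0]$ is $-\frac32$.
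- A function $\beta\ge0$ that equals $1$ near $0$ and vanishes for $s\ge s_0/2$.

For a small $\alpha_1>0$, define on $O$
$$U_r=2+L+b(s),\qquad U_{r\pm1}=R\pm\sigma,\qquad \sigma=\alpha\varphi(t)+\alpha_1t\,\beta(s). \tag{10}$$
Set $U_p=V_p$ elsewhere on $N$. The change has compact support in $O$, so the $U_p$ are smooth. We take $\alpha_1$ small enough that they are positive and $|\sigma|<1$.

*(S2) For small $\alpha_1$, the critical points of $U_r$ in $N$ are exactly the points $P_{r,i}$.*

By (S1), only the sets $O$ need to be checked. There,
$$\partial_{w_j}U_r=\bigl(2e_j+1+b'(s)\bigr)w_j,\qquad t\,\partial_tU_r=-\alpha\,t\,|\varphi|'(t)+b'(s)\,t\,\partial_ts .$$
The coefficient of $w_j$ lies in $[1,3]$ or in $[-3,-1]$. The second expression is negative for $t\ne0$. So $P$ is the only critical point of $U_r$ in $O$.

For the other two functions,
$$\partial_{w_j}U_{r\pm1}=\bigl(2e_j+1\pm\alpha_1t\,\beta'(s)\bigr)w_j .$$
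For small $\alpha_1$, a critical point must therefore have $w=0$. On that axis,
$$\pm\partial_tU_{r\pm1}=\alpha\varphi'(t)+\alpha_1\,\partial_t\bigl(t\beta(s)\bigr).$$
Near $t=0$, where $\beta=1$, this is at least $\alpha_1$. Elsewhere $\varphi'$ has a positive lower bound, so the expression is positive for small $\alpha_1$. Thus $U_{r\pm1}$ has no critical point in $O$.

*(S3) On $N$, the gap exceeds $2$ at each critical point, and $U_q-U_p-2$ is flat at each switch of width $2$.*

By (S1), $\mu<2$ outside the sets $O$. On $O$, both terms of $\sigma$ have the sign of $t$, so
$$\min\{U_{r+1},U_{r-1}\}=R-|\sigma|=L-\alpha_1|t|\beta(s).$$
Also $U_r\ge L+1$, because $b(s)\ge b(1)=-1$. Hence $m=R-|\sigma|$ on $O$, and
$$\mu(\cdot,r\pm1)\le2|\sigma|<2,\qquad \mu(\cdot,r)=2+b(s)+\alpha_1|t|\beta(s).$$
It follows that $\mu(\cdot,r)-2$ has the sign of $s_0-s$. In particular, $\mu(P,r)>2$.

Every switch in $O$ therefore starts from mode $r$ and lies on $\{s=s_0\}$. Near this set $\beta=0$, so
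$$U_r-U_{r\pm1}-2=b(s)-\alpha\bigl(|\varphi(t)|\pm\varphi(t)\bigr).$$
The first term is flat on $\{s=s_0\}$. The index $r\pm1$ is minimizing there exactly when $\pm t\le0$, and the second term is flat at all such points.

*(S4) The functions extend to $D$ with $0<U_p\le2$ and $dU_p\ne0$ on $D\setminus\{a\}$, and with a nondegenerate zero at $a$.*

Choose a smooth vector field $Y$ near $\partial N$ that points into $N$ along $\partial N$. We require $Y=\partial_t$ on the tube ends $t=-1$, and $Y=-\partial_t$ on the tube ends $t=1$.

On $\partial N$ we have $0<U_p\le2$ by (8), and we claim that $YU_p>0$. This is clear where $dU_p=df_p$, since $f_p\ge0$ vanishes on $\partial N$ and has no critical point there. At the other boundary points, $p=r\pm1$ and $\chi_\pm<1$. This forces $t=\mp1$, so $Y=\pm\partial_t$ and the claim follows from (9).

Extend $U_p$ smoothly to a function $\hat U_p$ on a collar $\{1-\nu\le|z|\le1\}$. Take the collar so thin that $\hat U_p>0$, $Y\hat U_p>0$ and $Y|z|>0$ on it. Following $Y$ out to $\partial N$ shows that $\hat U_p\le2$ on the collar.

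Let $\psi$ be a smooth nondecreasing function of $|z|$, equal to $0$ for $|z|\le1-2\nu/3$ and to $1$ for $|z|\ge1-\nu/3$. With $0<\alpha_2<\min\hat U_p$, set
$$U_p=(1-\psi)\,\alpha_2|z|^2+\psi\,\hat U_p\quad\text{on }D.$$
On the collar,
$$YU_p=(1-\psi)\,\alpha_2Y|z|^2+\psi\,Y\hat U_p+(Y\psi)\bigl(\hat U_p-\alpha_2|z|^2\bigr)>0 .$$
On the rest of $D$, $U_p=\alpha_2|z|^2$. This proves (S4).

By (S4), $\mu<2$ on $D$, so $D$ contains no switch. Items 1)–3) now follow from (S2)–(S4). ∎

### 4.3 Characterization and Closed-Loop Behavior

Theorems 4.1 and 4.4 and Proposition 4.2 together solve Problems 2.3 and 2.4.

**Theorem 4.5.** *For a closed connected manifold $M$ of positive dimension and a finite nonempty set $\mathcal A\subset M$, the following are equivalent:*

1) *some synergistic family has no reversing switch at some admissible width;*
2) *some synergistic family has only bumpless switches at some admissible width;*
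3) *$M$ is simply connected and $\mathcal A$ is a single point.*

*When these hold, the least number of PFs in item 1), and also in item 2), is three.*

Item 3) covers a target point on any sphere $\mathbb S^n$ with $n\ge2$, and on any finite product of such spheres.

**Corollary 4.6.** *Let $U$ and $h$ be as in Theorem 4.4, and consider $\dot x=-\operatorname{grad}U_q(x)$ with the mechanism (2). Then $\{a\}\times\mathbb Z_3$ is globally exponentially stable in the time $t$. Along every solution that starts in the flow set, the state $x$ and the control $-\operatorname{grad}U_q(x)$ are $C^\infty$ functions of $t$.*

*Proof.* The flow and jump sets cover the compact state space, and $\mu=0$ after each jump. Hence consecutive jumps are separated by a uniform positive time, and maximal solutions exist for all $t\ge0$.

By item 3) of Theorem 4.4, each $U_q$ is bounded above and below by positive multiples of $\operatorname{dist}(\cdot,a)^2$. By the same item, (1), and compactness, $|\operatorname{grad}U_q|^2\ge\lambda_0U_q$ on the flow set for some $\lambda_0>0$. So $U$ decays exponentially during flows, and it decreases at jumps.

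For a solution starting in the flow set, every jump is a switch. By item 2) of Theorem 4.4, the old and new vector fields agree there to infinite order. The one-sided time derivatives of $x$ therefore agree to all orders. ∎

**Remark 4.7.** The same feedback is continuous in time along any continuous curve $x(t)$, provided $q$ follows (2) and starts in the flow set. Thus plant inertia and continuous measurement errors cause no jump in the control.

**Remark 4.8.** Exact bumplessness requires the width to match the family. At a bumpless switch, $h$ is a critical value of $U_q-U_p$. For a finite smooth family, such widths have measure zero by Sard's theorem. By compactness, however, the largest jump at a switch tends to zero as the width approaches its design value. Theorem 4.4 is an existence result and gives no explicit bound on the gradients.

## 5 Application to Attitude Stabilization

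Theorem 4.1 applies to $\mathrm{SO}(3)$, whose fundamental group is $\mathbb Z_2$. It also applies to $\mathbb S^3$ with the target $\{\pm\mathbf i\}$, where $\mathbf i$ is the identity quaternion. The PFs need not be invariant under $Q\mapsto-Q$. We now show that the reversal occurs along actual motions of the body.

For $Q=[\eta,\epsilon^\top]^\top\in\mathbb S^3$, let $\Lambda(Q)=[-\epsilon,\ \eta I_3-\epsilon^\times]^\top$. Its columns form an orthonormal basis of the tangent space at $Q$. The closed loop studied in [9] consists of (2) and
$$\dot Q=\tfrac12\Lambda(Q)\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau,\qquad \tau=-k_p\kappa_q(Q)-k_d\omega . \tag{11}$$
Here $\kappa_q=\Lambda^\top\operatorname{grad}U_q$, the inertia matrix $J$ is positive definite, and $k_p,k_d>0$.

**Corollary 5.1.** *Let $U$ be a finite synergistic family on $\mathbb S^3$ relative to $\{\pm\mathbf i\}$, and let $h$ be admissible. Then (11) has a solution that flows for a positive time with $\mu<h$ and is then forced to jump. For every permitted choice of the new mode, the torque after the jump is a negative multiple of the nonzero torque before it. The angular velocity at the jump can be made arbitrarily small.*

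*Proof.* Take $(y,q)$ from Theorem 4.1 and write $\kappa=\kappa_q(y)\ne0$. For each minimizing index $\ell$, we have $\kappa_\ell(y)=-\lambda_\ell\kappa$ with $\lambda_\ell>0$. Choose $0<\nu<(k_p/k_d)\min_\ell\lambda_\ell$.

By Peano's theorem, the differential equations in mode $q$ have a solution through $(Q,\omega)=(y,\nu\kappa)$, defined on both sides of time $0$. Every such solution has $\dot Q(0)=\frac\nu2\operatorname{grad}U_q(y)$. For each minimizing $\ell$, it follows that
$$\frac{d}{dt}(U_q-U_\ell)\Big|_{t=0}=\frac\nu2(1+\lambda_\ell)\,|\kappa|^2>0 .$$
For the finitely many other indices, $U_q(y)-U_\ell(y)<h$. Thus $\mu<h$ just before time $0$, and $\mu>h$ on any continuation just after it. So the jump is forced. Finally,
$$\tau=-(k_p+k_d\nu)\,\kappa,\qquad \tau^+=(k_p\lambda_\ell-k_d\nu)\,\kappa ,$$
and both coefficients in parentheses are positive. ∎

**Example 5.2.** The SPFs of [9] are $U_q=\xi_q^\top A\xi_q$ for $q=\pm1$, where
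$$\xi_q=\epsilon+\bigl(q\eta\sin\theta+(\cos\theta-1)u^\top\epsilon\bigr)u,\qquad\theta=k|\epsilon|^2 .$$
Let the positive definite matrix $A$, the unit vector $u$ and the gain $k$ be such that the family is synergistic. By Proposition 4.2, it has reversing switches in both directions at every admissible width.

At the center of the hysteresis band, the opposition can be computed explicitly. Let $C=I_3-(1-\cos k)uu^\top$, and write $\epsilon=\sqrt{1-\eta^2}\,v$ with $|v|=1$. Then
$$U_q=v^\top CACv+2q\eta\sin k\,(u^\top ACv)+O(\eta^2).$$
If $v$ is a unit eigenvector of $CAC$, then at $Q=[0,v^\top]^\top$ both modes have zero gap, and
$$\kappa_q(Q)=-2q\sin k\,(u^\top ACv)\,v .$$
This vector is nonzero by (1). So at three distinct half-turns the two laws are equal in size and opposite in direction, as in [2], although their formulas share a term.

**Remark 5.3.** Reversal is a property of the differentials, so it does not depend on the metric. At a reversing switch, every direction along which the new PF has negative derivative increases the old PF. Replacing the gradients by other laws that strictly descend their own PFs therefore cannot make that switch bumpless.

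These results concern the worst switch and its direction. The feedback may be small at that switch, and other switches may be mild. They are compatible with the stability theorems and simulations of [9], and with the torque smoothing by additional states in [7,8].

## 6 Conclusion

For synergistic gradient feedback with constant hysteresis and a finite target on a closed manifold, topology decides how gently the controller can switch. On a simply connected manifold with one target point, three PFs give switches that leave the control smooth, and two do not. In every other case, including attitude stabilization, some switch reverses the feedback however many PFs are used. Closed-form bumpless families with moderate gradients, for instance on $\mathbb S^2$, remain to be designed.

## Appendix A. Proof of Lemma 4.3

It suffices to find one smooth function $f:N\to[0,1]$ with $f^{-1}(0)=\partial N$, and pairwise disjoint neat arcs $\gamma_{r,i}$, with the following properties.

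(a) The critical points of $f$ are exactly the points $\gamma_{0,i}(0)$, with values $c_i$ and charts as in item 1) of the lemma.

(b) $f(\gamma_{r,i}(t))<c_i$ unless $r=0$ and $t=0$.

(c) $(f\circ\gamma_{-1,i})'>0$ on $[-1,0]$, and $(f\circ\gamma_{1,i})'<0$ on $[0,1]$.

(d) For each $p\in\mathbb Z_3$, some diffeomorphism $\Phi_p$ of $N$ satisfies $\Phi_p\circ\gamma_{r,i}=\gamma_{r-p,i}$ for all $r,i$.

Indeed, $f_p:=f\circ\Phi_p$ then satisfies $f_p\circ\gamma_{r,i}=f\circ\gamma_{r-p,i}$, and items 1)–3) follow from (a)–(c).

Property (c) can always be arranged by an orientation-preserving reparametrization of $\gamma_{\pm1,i}$. The reason is that the derivative of $f$ along a neat arc is positive near its beginning and negative near its end.

**Case $n\ge4$.** The manifold $N$ is connected, has connected boundary, and is simply connected by van Kampen's theorem. By (T1) in Appendix B, choose a Morse function $f$ with no critical point of index zero. At each critical point, choose a Morse chart in which $t$ is a descending coordinate, and take a short segment of the $t$-axis through that point.

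Every component of $\{f<c_i\}$ contains a local minimum of $f$ on $N$, so it meets $\partial N$. Both ends of the segment can therefore be joined to $\partial N$ within $\{f<c_i\}$. General position turns these paths into disjoint neat arcs $\gamma_{0,i}$. It leaves them unchanged near the critical points and preserves the strict inequalities.

Choose the arcs $\gamma_{\pm1,i}$ disjoint from each other and from the $\gamma_{0,i}$, inside a collar of $\partial N$ on which $f<\min_ic_i$. Parametrize them as in (c). Properties (a)–(c) now hold, and (d) follows from (T2).

**Case $n=2,3$.** By (T3), we may identify $N$ with the closed unit ball of $\mathbb R^n$. Take the chord through $P=(\frac34,0,\dots,0)$ parallel to the second axis. Take also its images under the rotations by $\pm120^\circ$ in the first coordinate plane, with the induced orientations. These three chords are disjoint, since their lines meet at distance $\frac32$ from the center.

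Let $\Psi$ be a diffeomorphism of the ball that is the identity near the boundary and equals $x\mapsto x-P$ near $P$. Put $f=1-|\Psi|^2$. Its only critical point is the maximum $P$, near which $f=1-|x-P|^2$.

Let $I$ have one element. Parametrize the first chord with unit speed near $P$, and the other two as in (c), respecting the orientations. Then (a)–(c) hold. A rotation followed by reparametrizations of the chords gives an isotopy through neat embeddings from the system $(\gamma_r)$ to the system $(\gamma_{r-p})$. Isotopy extension gives (d). ∎

## Appendix B. Analysis Tools

Besides the Morse lemma, tubular neighborhoods and general position [14], we use the following facts.

**(T1)** A compact connected manifold $N$ with nonempty boundary has a Morse function $f:N\to[0,1]$ with $f^{-1}(0)=\partial N$, no critical point on $\partial N$, and no critical point of index zero. This follows from the cancellation of index-zero points when $H_0(N,\partial N)=0$ [15, Theorem 8.1].

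**(T2)** An isotopy of neat embeddings of a compact manifold into a compact manifold $N$ extends to an isotopy of $N$ [14, Chapter 8]. If $N$ is simply connected, has connected boundary, and has dimension at least four, then any two neat embeddings of a finite disjoint union of intervals are isotopic. To see this, first move them so that they agree near the endpoints. They are then homotopic relative to neighborhoods of the endpoints. By Whitney's general-position theorem [16], a generic homotopy of curves in dimension at least four is an isotopy.

**(T3)** A closed simply connected manifold of dimension two or three is diffeomorphic to a sphere, by the classification of surfaces and Perelman's theorem [17]. By the disc theorem [14, Chapter 8], removing the interior of a smoothly embedded ball from a sphere leaves a closed ball.
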